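\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\acc}{acc}

\begin{document}

\title{Average-Case Undecidability of Overfitting and the Optimal Accuracy of Overfitting Detectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Average-Case Undecidability of Overfitting}
\institute{}
\maketitle

\begin{abstract}
Bashir et al.\ proved that overfitting is undecidable and asked how accurate an imperfect detector can be. We show that no accuracy above $1/2$ can be guaranteed, even for one fixed empirical risk minimizer trained on i.i.d.\ data from a known distribution. Under their observational definition, this holds for a learner of VC dimension one and zero capacity. When overfitting requires a generalization gap above $\gamma$, we determine how much limited capacity helps. For learners that extract $C$ bits from $n\gg\gamma^{-2}$ examples, the best guaranteed accuracy is asymptotically $\max\{1/2,\,1-C/(n\psi(\gamma))\}$, where $\psi(\gamma)=\min_u\kl(u\|u+\gamma)$. For fixed $\gamma>0$, we also show that the advice needed to predict a minimizer's overfitting has a sharp threshold at $\log_2 n$ bits.
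\keywords{overfitting, undecidability, algorithm capacity, empirical risk minimization}
\end{abstract}

\section{\uppercase{Introduction}}

A practitioner who starts a long training run would like to know whether it will end in overfitting. Bashir et al.~\cite{bashir} showed that no procedure answers this correctly for every algorithm and dataset. Their proof builds, for each Turing machine, a learner that memorizes one particular dataset if the machine halts. This leaves room for detectors that are almost always right, or that are tailored to one learner, or that handle every learner which simply minimizes training error. Indeed, Bashir et al.\ ask how close to perfect a detector can come. Since their learners have unlimited capacity, they suggest that measuring capacity could lead to better detectors.

Related hardness results also concern worst-case inputs. Underfitting is undecidable~\cite{sehra}, as is learnability~\cite{caro}. Empirical risk minimization can be uncomputable for classes of small VC dimension~\cite{agarwal}, and predicting online gradient descent is PSPACE-hard~\cite{crw}. Gastpar et al.~\cite{gastpar1,gastpar2} do prove average-case limits on estimating the risk of a learner. Those limits come from not knowing the data distribution, and they disappear when validation data are available. Our detectors know the distribution exactly.

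Average-case questions have a longer history in computability theory. For an optimal machine, every algorithm fails on a positive fraction of the halting problem, yet accuracy $1-\varepsilon$ is attainable at infinitely many input lengths~\cite[Theorem~3.1]{bds}. There are also limit-computable predicates that no algorithm predicts better than chance, such as the digits of Chaitin's $\Omega$~\cite{chaitin}, and diagonalization gives time-bounded analogues~\cite{wilber}. A learner could consult such a predicate and then overfit on purpose. We allow the learner no such freedom: it must minimize training error over a hypothesis class that does not depend on the sample.

Our contributions are the following.
\begin{enumerate}
\item We strengthen the undecidability theorem of~\cite{bashir} to an optimal average-case statement. There are hypothesis classes on which, for \emph{every} empirical risk minimizer, \emph{every} detector has accuracy at most $1/2+o(1)$. This holds at VC dimension one (Theorem~\ref{thm:zero}). For larger classes it holds even if the detector need only tell a test error of $1\%$ from one of $99\%$ (Theorem~\ref{thm:margin}).
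\item We answer the question of~\cite{bashir} for i.i.d.\ data by finding the optimal accuracy as a function of capacity, including its constant (Theorem~\ref{thm:tradeoff}). We also find how much outside advice a detector needs in order to do better (Theorem~\ref{thm:advice}).
\end{enumerate}

Section~\ref{sec:undec} states the undecidability theorems and sketches their proofs. Section~\ref{sec:defs} recalls the notions of capacity that we use, and Section~\ref{sec:bounds} gives the accuracy bounds. Proofs not given in the body appear in full in the appendix.

\subsection{Tasks, Learners, and Detectors}

A \emph{task} is a sequence of distributions $\D_n$ on $X_n\times\{0,1\}$, where the finite set $X_n$ and the rational probabilities of $\D_n$ are computable from $n$. The dataset $D$ consists of $n$ independent draws from $\D_n$. A task is \emph{diffuse} if the label is a function of the features and, for all large $n$, no $x\in X_n$ has probability above $n^{-13}$. For example, we may take $\lceil 13\log n\rceil$ uniformly random bits and any computable target. A hypothesis is a table $g:X_n\to\{0,1\}$, with risk $R(g)$ and training error $\widehat R_D(g)$ under the zero-one loss. Throughout, $\log=\log_2$.

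A \emph{learning algorithm} $\A$ reads $D$ and prints hypotheses as it trains. It need not halt, but with probability one it prints at least one hypothesis and only finitely many. Its output $G$ is the last one. As in~\cite{bashir}, we are thus asking about the eventual outcome of training. Each printed hypothesis after the first is a \emph{revision}.

An \emph{enumerable family} is a sequence of nonempty hypothesis classes $\G_n$ whose members can be listed by one program given $n$ (compare~\cite{agarwal}). An \emph{ERM} for the family is any rule, possibly randomized, whose output $G$ almost surely minimizes $\widehat R_D$ over $\G_n$. The \emph{search ERM} runs the listing and prints each hypothesis that has lower training error than all earlier ones. It is a deterministic learning algorithm with at most $n$ revisions.

A \emph{detector} is a probabilistic Turing machine $T$ that reads $D$ and either answers with a bit or runs forever. It has no time limit, and the code of the learner and of the task may be built into it. A detector \emph{with advice $N$}, in the sense of~\cite{karplipton}, also receives a value $\alpha\in\{1,\dots,N(n)\}$ that may depend arbitrarily on $n$, but not on $D$. Unless advice is mentioned, $N=1$.

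\section{\uppercase{Average-Case Undecidability of Overfitting}}\label{sec:undec}

A \emph{margin} is a computable sequence of rationals $\gamma_n\ge0$.

\begin{definition}[Overfitting with a Margin]
The \textbf{overfitting bit} of a learner is
$O=\ind[R(G)-\widehat R_D(G)>\gamma_n]$.
The \textbf{accuracy} of a detector is $\acc_n(T)=\max_\alpha\Pr[T(D,\alpha)=O]$.
\end{definition}

The margin $\gamma_n=0$ gives the observational definition used in~\cite{bashir}.

\begin{definition}[Hidden Bit]
Let $0<q\le1/2$. A random bit $B$, defined jointly with $D$ for each $n$, is \textbf{$q$-hidden} against advice $N$ if every detector $T$ satisfies
\[
\limsup_{n\to\infty}\ \max_{\alpha\le N(n)}\Big(\Pr[T(D,\alpha)=B]-(1-q)\Pr[T(D,\alpha)\text{ answers}]\Big)\le0 .
\]
\end{definition}

If $O$ is $1/2$-hidden, then every detector has accuracy at most $1/2+o(1)$. Abstaining does not help: a detector that answers on only $1\%$ of datasets is asymptotically no better than a coin on those.

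\begin{theorem}[Average-Case Undecidability of Overfitting]\label{thm:zero}
Fix a diffuse task, and let $\gamma_n=0$, or more generally $n\gamma_n^2\to0$. There is an enumerable family of classes of VC dimension at most one such that, for every ERM, $\Pr[O=1]\to1/2$ and $O$ is $1/2$-hidden. One of these ERMs is a deterministic learning algorithm whose output depends only on $n$.
\end{theorem}

\noindent\textit{Proof sketch}: The program listing $\G_n$ simulates the first $r$ detectors on all datasets, where $r\to\infty$ slowly. Whenever a detector's probability of having answered passes a multiple of $1/r$, the program lists a better hypothesis. It obtains this hypothesis by correcting all but a random-looking $1/r$ fraction of the errors of the previous one. The sign of the new generalization gap is nearly uncorrelated with every answer given so far. This happens at most $r^2$ times, and afterwards each detector has at most $1/r$ of its answers left to give.

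\medskip
Theorem~\ref{thm:zero} implies the undecidability theorem of~\cite{bashir}, because a decider for overfitting, applied to the search ERM, would be a detector of accuracy one. It also shows that large capacity is not the cause of undecidability. However, the gaps in this theorem are as small as sampling noise. The next theorem shows that severe overfitting is equally hard to detect.

\begin{theorem}[Undecidability with a Margin]\label{thm:margin}
Fix a diffuse task, rationals $a\in(0,1)$ and $q\in(0,1/2]$, a margin with $\limsup\gamma_n<1-a$, and computable integers $N(n)\ge1$ with $N(n)=o(n\gamma_n^2)$. There is an enumerable family for which every ERM has the following properties.
\begin{enumerate}
\item[(i)] With probability $1-o(1)$,
\[
\widehat R_D(G)=a+o(\gamma_n)\quad\text{and}\quad
R(G)=\begin{cases}a+o(\gamma_n)&\text{if }O=0,\\ a+\gamma_n+o(\gamma_n)&\text{if }O=1.\end{cases}
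\]
\item[(ii)] $\Pr[O=1]\to q$, and $O$ is $q$-hidden against advice $N$.
\end{enumerate}
\end{theorem}

\noindent\textit{Proof sketch}: We cannot assign an outcome to each dataset separately, since a hypothesis added for one dataset competes on all the others and can never be withdrawn. We therefore add hypotheses in batches, each made of two random-looking lists. A long list has risk near $a+\gamma_n$, and its least error count falls in a narrow window. A much shorter list has risk near $a$, and its least error count is spread over a much wider range. We choose the lengths so that the short list lands above the window with probability about $q$ and almost never inside it. Which list wins is then nearly uncorrelated with the detectors' answers so far, and ties are rare. Each batch is placed slightly below the previous one, so the last batch supplies all minimizers.

\medskip
For example, take $a=0.01$, $\gamma_n=0.98$ and $q=1/2$. The training error is close to $1\%$, the test error is close to either $1\%$ or $99\%$, and no detector can tell which with any constant advantage over a coin.

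Two features of the setting are needed. First, training must be allowed to continue indefinitely, as it is in~\cite{bashir}; otherwise a detector could run the learner and compute $O$. Second, for a fixed positive margin the distribution must vary with $n$. Under a single discrete distribution, the empirical distribution converges in total variation, so all gaps tend to zero.

\section{\uppercase{Definitions and Terminology}}\label{sec:defs}
\subsection{Capacity and the Cost of a Margin}

We use the capacities of~\cite{bashir}, which are based on the input-output mutual information studied in~\cite{xu,bassily}.

\begin{definition}[Capacity]
At sample size $n$, the \textbf{distributional capacity} of $\A$ is $C_{\A,\D_n}=I(G;D)$. Its \textbf{capacity} $C_\A$ is the supremum of this quantity over data distributions.
\end{definition}

The last learner in Theorem~\ref{thm:zero} has $C_\A=0$. Larger margins do require capacity, and we measure the requirement with the binary relative entropy in bits, $\kl(u\|v)$. Integrating its derivative in $v$ gives
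\begin{equation}\label{eq:kl}
\kl(u\|u+x)=\frac{x^2}{\ln2}\int_0^1\frac{s\,\mathrm{d}s}{(u+sx)(1-u-sx)} .
\end{equation}

\begin{definition}[Cost of a Margin]
For $0<\gamma<1$, let
\[
\psi(\gamma)=\min_{0\le u\le1-\gamma}\kl(u\|u+\gamma).
\]
\end{definition}

This is the function in Vajda's sharp form of Pinsker's inequality~\cite{vajda}. It is convex, being a partial minimum of a jointly convex function, and so it is continuous on $(0,1)$. Equation~\eqref{eq:kl} gives $\psi(\gamma)\ge2\gamma^2/\ln2$, and
\begin{equation}\label{eq:small}
\psi(\gamma)\sim\kl(\tfrac12\|\tfrac12+\gamma)\sim2\gamma^2/\ln2\qquad(\gamma\to0).
\end{equation}

\subsection{Capacity and the Probability of Overfitting}

For distributions $P,Q$ on a finite set and any event $S$, we have~\cite[Sect.~4.1]{bassily}
\begin{equation}\label{eq:change}
P(S)\log\frac1{Q(S)}\le D_{\mathrm{KL}}(P\|Q)+1 .
\end{equation}
The next lemma is the generalization bound of Bassily et al.~\cite{bassily}, with the exact exponent retained in their proof.

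\begin{lemma}\label{lem:prob}
For every task, every learner and $0<\gamma_n<1$,
\[
\Pr[O=1]\le\frac{C_{\A,\D_n}+1}{n\psi(\gamma_n)} .
\]
\end{lemma}
\begin{proof}
For a fixed hypothesis of risk $p>\gamma_n$, the gap exceeds $\gamma_n$ with probability at most $2^{-n\kl(p-\gamma_n\|p)}\le2^{-n\psi(\gamma_n)}$, by~\cite[Theorem~1]{hoeffding}. For $p\le\gamma_n$ it never does. Apply~\eqref{eq:change} with $P$ the law of $(G,D)$, $Q$ the product of its marginals, and $S$ the set of overfitting pairs. \qed
\end{proof}

\section{\uppercase{Detection Accuracy Bounds}}\label{sec:bounds}
\subsection{The Capacity--Accuracy Trade-off}

Two detectors need no insight into the learner. One flips a coin. The other always predicts that there will be no overfitting, and Lemma~\ref{lem:prob} bounds its error. We show that the better of the two is optimal. The reason is that the classes of Theorem~\ref{thm:margin} use almost no more capacity than the overfitting itself requires.

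\begin{theorem}[Capacity of the Hard Classes]\label{thm:capacity}
Let $\kappa_n=\kl(a\|a+\gamma_n)$. The family constructed for Theorem~\ref{thm:margin}, and every ERM $\A$ for it, satisfy
\[
\log|\G_n|\le(1+o(1))\,n\kappa_n,\qquad C_{\A,\D_n}\le(q+o(1))\,n\kappa_n .
\]
\end{theorem}

\begin{theorem}[Capacity--Accuracy Trade-off]\label{thm:tradeoff}
Fix a diffuse task and a margin with $\gamma_n\to\gamma_\infty\in[0,1)$ and $n\gamma_n^2\to\infty$. For $\theta\ge0$, let $\mathcal S_\theta$ be the set of learning algorithms with $\limsup_n C_{\A,\D_n}/(n\psi(\gamma_n))\le\theta$. Then
\[
\inf_{\A\in\mathcal S_\theta}\ \sup_T\ \liminf_{n\to\infty}\ \acc_n(T)=\max\{\tfrac12,\,1-\theta\}.
\]
The value is unchanged if we replace $\liminf$ by $\limsup$, restrict $\A$ to search ERMs, or allow a given computable amount of advice $N=o(n\gamma_n^2)$.
\end{theorem}
\begin{proof}
The coin has accuracy $1/2$. Since $n\psi(\gamma_n)\to\infty$, Lemma~\ref{lem:prob} shows that the constant answer $0$ has accuracy at least $1-\theta-o(1)$. This proves the lower bound and settles the case $\theta=0$.

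Let $\theta>0$, and take a rational $q$ with $0<q<\min\{\theta,1/2\}$. For every $\rho>1$ there is a rational $a\in(0,1-\gamma_\infty)$ with
\begin{equation}\label{eq:choice}
\limsup_n\ \kl(a\|a+\gamma_n)/\psi(\gamma_n)\le\rho .
\end{equation}
If $\gamma_\infty=0$, take $a=1/2$ and use~\eqref{eq:small}. Otherwise, take $a$ near a minimizer in the definition of $\psi(\gamma_\infty)$ and use continuity. Choose $a$ for $\rho=\theta/q$, and let $\A$ be the search ERM for the family of Theorem~\ref{thm:margin}. Then $\A\in\mathcal S_\theta$ by Theorem~\ref{thm:capacity}, and every detector with advice $N$ has $\limsup_n\acc_n(T)\le1-q$. Let $q$ increase to $\min\{\theta,1/2\}$. \qed
\end{proof}

A bound on distributional capacity therefore helps a detector only to the extent that it makes overfitting rare. If we count hypotheses instead, the accuracy falls from $1$ to $1/2$ in a single jump.

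\begin{corollary}[Class-Size Threshold]
In the setting of Theorem~\ref{thm:tradeoff}, put $\sigma=\limsup_n\log|\G_n|/(n\psi(\gamma_n))$. If $\sigma<1$, the constant answer $0$ has accuracy tending to one for every learner with outputs in $\G_n$. For each $\rho>1$, there is an enumerable family with $\sigma\le\rho$ on which the overfitting bit of every ERM is $1/2$-hidden.
\end{corollary}
\begin{proof}
A union bound gives $\Pr[O=1]\le|\G_n|2^{-n\psi(\gamma_n)}$, which proves the first claim. For the second, combine~\eqref{eq:choice} with Theorems~\ref{thm:margin} and~\ref{thm:capacity} at $q=1/2$. \qed
\end{proof}

\subsection{An Advice Bound}

A detector can succeed if it is told when training is essentially over. The following adapts a standard counting argument for the halting problem; see~\cite[Theorem~3.1(c)]{bds}.

\begin{theorem}[Detection with Advice]\label{thm:advice}
Fix any task, any margin and a rational $\varepsilon>0$. Let $\A$ be a deterministic learning algorithm that makes at most $k(n)$ revisions. Some detector with advice $N(n)=\lfloor k(n)/\varepsilon\rfloor+1$ has accuracy at least $1-\varepsilon$ for every $n$. If $k$ is bounded, some detector without advice has accuracy at least $1-\varepsilon$ for infinitely many $n$.
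\end{theorem}
\begin{proof}
Let $v_{n,s}$ be the expected number of revisions in the first $s$ steps. There are finitely many datasets, so $v_{n,s}$ is a computable rational, is nondecreasing in $s$, and eventually equals some $v_n\le k(n)$. Given a rational $v$, the detector waits for a step $s$ by which $\A$ has printed a hypothesis on every possible dataset and $v_{n,s}\ge v$. It then reports whether the current hypothesis on $D$ overfits. If $v\le v_n\le v+\varepsilon$, such a step exists, and a later revision has probability at most $v_n-v_{n,s}\le\varepsilon$.

For the first claim, let the advice specify $v=\varepsilon\lfloor v_n/\varepsilon\rfloor$. For the second, build in a rational $v$ with $v<\limsup_n v_n<v+\varepsilon$. \qed
\end{proof}

Thus $\log n+\log(1/\varepsilon)+O(1)$ bits of advice give accuracy $1-\varepsilon$ for every search ERM. At a fixed positive margin this is sharp: for each computable $N=o(n)$, Theorem~\ref{thm:margin} gives a search ERM for which $\log N$ bits yield accuracy at most $1/2+o(1)$. The second claim shows that a learner which switches only once, as in the reduction of~\cite{bashir}, could not establish Theorem~\ref{thm:zero} or~\ref{thm:margin}.

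\section{\uppercase{Conclusion}}

The undecidability of overfitting persists on typical datasets, for known distributions, and for learners that do nothing but minimize training error. For margins below the sampling noise, no detector beats a coin even at zero capacity. For margins above it, the best guaranteed accuracy decreases linearly with distributional capacity and reaches $1/2$ at $n\psi(\gamma)/2$ bits.

Our hard classes are built by diagonalization, so these results do not rule out good detectors for particular classes used in practice. We have also not determined the trade-off for margins of order exactly $n^{-1/2}$, or for a prescribed task with noisy labels.

\section*{\uppercase{Appendix}: Supplementary Proofs}

Fix a diffuse task. We assume throughout that $n$ exceeds a constant built into the listing program; for smaller $n$, the class consists of one constant hypothesis. All asymptotic estimates are uniform in the call number $j$ and the tables introduced below.

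Since labels are determined by features, we identify a hypothesis with the set $E\subseteq X_n$ on which it errs. Then $R(E)$ is the probability of $E$. We write $e_D(E)=n\widehat R_D(E)$ for its error count, which has law $\Bin(n,R(E))$.

We use two standard facts. If points are placed in $E$ independently, Hoeffding's inequality~\cite[Theorem~2]{hoeffding} gives
\begin{equation}\label{eq:hoeff}
\Pr\big[\,|R(E)-\E R(E)|>\eta\,\big]\le2\exp(-2\eta^2n^{13}),
\end{equation}
because the squared point probabilities sum to at most $n^{-13}$. By the Berry--Esseen theorem~\cite[Sect.~XVI.5]{feller}, the distribution function of a binomial with variance $\sigma^2$ is uniformly within $O(1/\sigma)$ of the normal one with the same mean and variance.

\subsection*{Two Lemmas}

A \emph{table} is a pair $t=(t_0,t_1)$ of nonnegative rational functions on datasets of size $n$, with $t_0+t_1\le1$. Its \emph{mass} is $\mu(t)=\E_D[t_0(D)+t_1(D)]$.

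Let $r=r(n)\to\infty$ and $N=N(n)\ge1$ be computable integers with $r^2N\le n$. A \emph{builder} is a deterministic algorithm that, given $n$, accepts successive calls $j=0,1,\dots,r^2N$. Each call supplies at most $n$ tables. The builder returns a nonempty finite batch of hypotheses and a Boolean function $B_j$ of the dataset, such that every table supplied in that call satisfies
\begin{equation}\label{eq:builder}
\E_D\big[t_{B_j(D)}(D)\big]\le(1-q)\mu(t)+\varepsilon_n .
\end{equation}
Here $\varepsilon_n\to0$ does not depend on the calls.

\begin{lemma}[Diagonalization]\label{lem:diag}
For every builder there is an algorithm that, given $n$, makes calls $0,\dots,J$ for some $J=J(n)\le r^2N$ and no others, such that $B_J(D)$ is $q$-hidden against advice $N$. The unions $\G_n$ of the returned batches form an enumerable family.
\end{lemma}
\begin{proof}
Enumerate the detectors as $T_1,T_2,\dots$. For $i\le r$, $\alpha\le N$ and $s\ge0$, define
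\[
t^{i,\alpha,s}_y(D)=\Pr[T_i(D,\alpha)\text{ answers $y$ within $s$ steps}],
\]
with the probability taken over the detector's coins. These tables are computable and nondecreasing in $s$. Run through $s=0,1,2,\dots$. Call the builder with the $rN$ current tables when $s=0$, and whenever one of the integers $\lfloor r\mu(t^{i,\alpha,s})\rfloor$ exceeds its value at $s-1$. Each of these integers increases at most $r$ times, so $J\le r^2N$.

Let the last call occur at step $s^*$. No mass later grows by $1/r$ or more above its value at $s^*$. Hence, for $i\le r$, the probability that $T_i(D,\alpha)$ answers after step $s^*$ is at most $1/r$. Applying~\eqref{eq:builder} to the answers given by step $s^*$ yields
\[
\Pr[T_i(D,\alpha)=B_J(D)]\le(1-q)\Pr[T_i(D,\alpha)\text{ answers}]+\varepsilon_n+1/r
\]
for all $\alpha\le N$. Every fixed $i$ satisfies $i\le r$ for all large $n$. Finally, printing each batch as it is returned lists $\G_n$. \qed
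\end{proof}

The number $J$ need not be computable from $n$. Note also that if $\Pr[O\ne B_J(D)]\to0$, then $O$ is $q$-hidden against the same advice.

\begin{lemma}[Concentration]\label{lem:conc}
The dataset $D$ repeats a feature vector with probability at most $n^{-11}$. Let $\xi=(\xi_x)_{x\in X_n}$ be independent random variables, independent of $D$. Suppose $\varphi(\xi,D)\in[0,1]$ depends on $\xi$ only through those $\xi_x$ for which $x$ occurs in $D$. Then, with probability at least $1-n^{-3}$ over $\xi$,
\[
|\E_D\varphi-\E_{\xi,D}\varphi|\le n^{-4}.
\]
\end{lemma}
\begin{proof}
Two independent feature vectors coincide with probability at most $n^{-13}$, which gives the first claim. Likewise, $D$ shares a feature vector with an independent copy $D'$ with probability at most $n^{-11}$. For datasets sharing none, $\varphi(\xi,D)$ and $\varphi(\xi,D')$ are independent. Thus
\[
\operatorname{Var}_\xi(\E_D\varphi)=\E_{D,D'}\operatorname{Cov}_\xi\big(\varphi(\xi,D),\varphi(\xi,D')\big)\le n^{-11},
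\]
and Chebyshev's inequality finishes the proof. \qed
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:zero}}

Write $\gamma=\gamma_n$, and put $N=1$ and $q=1/2$. Let $r$ be the largest integer with
$r^{r^2+2}\le(n\gamma^2+1/n)^{-1}$.
Then $r\to\infty$ and $r^2\le n$. Set $p_j=r^{-j-1}$. For $0\le j\le r^2$ we have $p_j\ge r(n\gamma^2+1/n)$, and so
\begin{equation}\label{eq:pj}
np_j\ge r,\qquad n\gamma\le\sqrt{np_j/r}.
\end{equation}

\paragraph{The builder.}
Start with $E_{-1}=X_n$. Call $j$ returns a single set $E_j\subseteq E_{j-1}$ and the function $B_j(D)=\ind[e_D(E_j)<np_j]$. We maintain
\begin{equation}\label{eq:inv}
|R(E_j)-p_j|\le2n^{-2},
\end{equation}
which holds for $j=-1$.

First choose $E_j$ at random, keeping each point of $E_{j-1}$ independently with probability $1/r$. The count $u=e_D(E_{j-1})$ is binomial, with mean within $2/n$ of $nrp_j$. By Chebyshev's inequality and Lemma~\ref{lem:conc}, with probability $1-O(r^{-1/2})$ the dataset has distinct features and
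\[
|u-nrp_j|\le r^{1/4}\sqrt{nrp_j}.
\]
Fix such a dataset. Then $e_D(E_j)$ has law $\Bin(u,1/r)$. Its mean is within $r^{-1/4}\sqrt{np_j}$ of $np_j$, and its variance is $(1+o(1))np_j$. By~\eqref{eq:pj} and Berry--Esseen, $B_j(D)=1$ with probability $1/2+O(r^{-1/4})$ over $E_j$. Consequently, the left side of~\eqref{eq:builder} has mean $\mu(t)/2+O(r^{-1/4})$ over $E_j$.

The builder searches for a set $E_j\subseteq E_{j-1}$ such that $|R(E_j)-R(E_{j-1})/r|\le n^{-2}$ and, for each supplied table, the left side of~\eqref{eq:builder} is within $n^{-4}$ of its mean. These conditions can be checked in rational arithmetic. By~\eqref{eq:hoeff} and Lemma~\ref{lem:conc}, the random set violates them with probability at most $2e^{-2n^9}+n^{-2}<1$, so the finite search succeeds. The first condition preserves~\eqref{eq:inv}, since $r\ge2$. The second gives~\eqref{eq:builder} with $\varepsilon_n=O(r^{-1/4})$.

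\paragraph{The minimizers.}
Lemma~\ref{lem:diag} gives $\G_n=\{E_0,\dots,E_J\}$. These error sets are nested, so they cannot realize both error patterns $(1,0)$ and $(0,1)$ on a pair of points. The VC dimension is therefore at most one. The set $E_J$ always minimizes the training error, so the algorithm that prints $E_0,\dots,E_J$ as they appear is an ERM whose output depends only on $n$.

Moreover, $E_J$ is the only minimizer unless $J\ge1$ and $D$ misses $E_{J-1}\setminus E_J$. That set has probability at least $(r-1)p_J-4n^{-2}\ge p_J$, so it is missed with probability at most $e^{-r}$. Hence, for every ERM, with probability $1-o(1)$,
\[
O=\ind[e_D(E_J)<nR(E_J)-n\gamma].
\]
The binomial $e_D(E_J)$ has variance $(1+o(1))np_J\to\infty$. By~\eqref{eq:pj} and~\eqref{eq:inv}, the thresholds $nR(E_J)-n\gamma$ and $np_J$ both lie within $O(r^{-1/2})$ standard deviations of its mean. Berry--Esseen now gives $\Pr[O=1]\to1/2$ and $\Pr[O\ne B_J(D)]\to0$. \qed

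\subsection*{Proof of Theorem~\ref{thm:margin}}

Write $\gamma=\gamma_n$, and set
\[
r=\big\lfloor(n\gamma^2/N)^{1/6}\big\rfloor,\qquad
\delta=\gamma/r^2,\qquad w=\lceil r/\gamma\rceil,\qquad L=\lceil r/\delta\rceil .
\]
Then $r\to\infty$ and $w\le L$. From $r^6N\le n\gamma^2$ we get
\begin{equation}\label{eq:params}
r^2N\le n\gamma^2\le n,\qquad n\delta^2\ge r^2,\qquad (r^2N+1)L\le\frac{4r^5N}{\gamma}\le\frac{4n\gamma}{r}.
\end{equation}
Call $j$ uses a level $m=m_j$ and two risks $p_0,p_1$, given by
\[
m_j=\lfloor an\rfloor-jL,\qquad p_0=\frac mn+\delta,\qquad p_1=\frac mn+\gamma+\frac2n .
\]
By~\eqref{eq:params}, $L/n=o(\gamma)$ and $m/n=a+o(\gamma)$ for all $j\le r^2N$. In particular, $m/n-\delta$, $p_0$ and $p_1$ lie in a fixed compact subinterval of $(0,1)$.

\paragraph{Step 1: Binomial estimates.}
Let $b_i$ and $F_i$ be the mass function and distribution function of $\Bin(n,p_i)$. For $1\le k\le m$, we have $n-k+1\ge n(1-p_i)$, so
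\[
\frac{b_i(k-1)}{b_i(k)}=\frac{k(1-p_i)}{(n-k+1)p_i}\le\frac{m}{np_i}\le1-\Big(p_i-\frac mn\Big).
\]
Thus $b_i$ is increasing up to $m$. Summing and iterating gives, for integers $k\ge0$,
\begin{equation}\label{eq:tail}
F_0(m-k)\le e^{-\delta k}F_0(m),\qquad F_1(m-k)\le e^{-\gamma k}F_1(m).
\end{equation}
Next, $(np_0-k)b_0(k)=(n-k)p_0b_0(k)-(n-k+1)p_0b_0(k-1)$. Summing over $k\le m$ gives de Moivre's identity~\cite{diaconis}, the first equality below:
\begin{align*}
(n-m)p_0b_0(m)&=\sum_{k\le m}(np_0-k)b_0(k)=n\delta F_0(m)+\sum_{k\ge1}F_0(m-k)\\
&\le(n\delta+1/\delta)F_0(m)\le2n\delta F_0(m).
\end{align*}
Together with Chebyshev's inequality, this shows
\begin{equation}\label{eq:hazard}
b_0(m)=O(\delta)\,F_0(m),\qquad F_0(m)\le\frac1{4n\delta^2}\le r^{-2}.
\end{equation}

\paragraph{Step 2: Two competing lists.}
Let $M_0$ be the least integer with $(1-F_0(m))^{M_0}\le q$, and let $M_1=\lceil r/F_1(m)\rceil$. Both are computable, and
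\begin{equation}\label{eq:M}
M_0F_0(m)\le1+\ln(1/q),\qquad r\le M_1F_1(m)\le r+1 .
\end{equation}
Since $F_i(m)\ge(1-p_i)^n$, we have $M_i\le2^{O(n)}$. Let $Y_0,Y_1$ be independent, with $Y_i$ the minimum of $M_i$ independent $\Bin(n,p_i)$ variables. Then
\begin{align}
q-r^{-2}\le\Pr[Y_0>m]&\le q,\label{eq:r1}\\
\Pr\big[Y_0\in(m-w,m]\big]&\le M_0\,w\,b_0(m)=O(w\delta)=O(1/r),\label{eq:r2}\\
\Pr\big[Y_1\notin(m-w,m]\big]&\le e^{-r}+M_1F_1(m-w)\le(r+2)e^{-r},\label{eq:r3}\\
\Pr\big[\min(Y_0,Y_1)\le m-kL\big]&=O(re^{-kr})\qquad(k\ge1).\label{eq:r4}
\end{align}
Here~\eqref{eq:r1} follows from the minimality of $M_0$ and~\eqref{eq:hazard}. The other three follow from union bounds and~\eqref{eq:tail}--\eqref{eq:M}, together with $\Pr[Y_1>m]=(1-F_1(m))^{M_1}\le e^{-r}$.

\paragraph{Step 3: The builder.}
A batch consists of a list of $M_0$ sets of type $0$ and a list of $M_1$ sets of type $1$. Let $Y_i(D)$ be the least error count on $D$ in the list of type $i$, and put $B_j(D)=\ind[Y_0(D)>m]$. The builder searches for a batch with these properties:
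\begin{enumerate}
\item[(a)] Every set of type $i$ has risk within $1/n$ of $p_i$.
\item[(b)] The laws of $(Y_0(D),Y_1(D))$ and $(Y_0,Y_1)$ differ by at most $2n^{-4}$ at each point of $\{0,\dots,n\}^2$.
\item[(c)] Every supplied table satisfies~\eqref{eq:builder} with $\varepsilon_n=r^{-2}+2n^{-4}$.
\end{enumerate}
There are finitely many candidates, and the properties can be checked in rational arithmetic. It remains to show that a suitable batch exists.

Place each point in each set of type $i$ independently with probability $p_i$. (Bassily et al.~\cite[Sect.~4.2]{bassily} likewise use a list of random sets to build a learner that overfits with little information.) Let $\xi_x$ record all choices made for the point $x$. By~\eqref{eq:hoeff}, property (a) fails with probability at most $2(M_0+M_1)e^{-2n^{11}}=o(1)$.

For each fixed $D$ with distinct features, the law of $(Y_0(D),Y_1(D))$ over $\xi$ is exactly that of $(Y_0,Y_1)$. So each probability in (b) has mean over $\xi$ within $n^{-11}$ of its target. By~\eqref{eq:r1} and $q\le1/2$, the left side of~\eqref{eq:builder} has mean at most $(1-q+r^{-2})\mu(t)+n^{-11}$. Apply Lemma~\ref{lem:conc} to these at most $(n+1)^2+n$ quantities. Properties (b) and (c) fail with probability $O(1/n)$, so the search succeeds.

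\paragraph{Step 4: The last batch contains every minimizer.}
Let $\G_n$ and $J$ be given by Lemma~\ref{lem:diag}. By (b), the estimates~\eqref{eq:r1}--\eqref{eq:r4} hold over $D$ for each returned batch, up to an additive $O(n^{-2})$.

Batch $J-k$ has level $m_J+kL$. By~\eqref{eq:r4}, the probability that some member of an earlier batch makes at most $m_J$ errors is at most
\[
\sum_{k=1}^{J}\big(O(re^{-kr})+O(n^{-2})\big)=o(1),
\]
since $J\le n$. Now let $m$, $p_i$ and $Y_i(D)$ refer to batch $J$. With probability $1-o(1)$, all members of earlier batches make more than $m$ errors, and
\[
Y_1(D)\in(m-w,m],\qquad Y_0(D)\notin(m-w,m],\qquad Y_0(D)>m-L .
\]
Assume this event, and let $G$ be any minimizer. Then $G$ belongs to batch $J$ and $m-L<e_D(G)\le m$, so $\widehat R_D(G)=a+o(\gamma)$.

If $B_J(D)=1$, then $Y_1(D)\le m<Y_0(D)$, so $G$ has type $1$. By (a), $R(G)=a+\gamma+o(\gamma)$ and
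\[
R(G)-\widehat R_D(G)\ge p_1-\frac1n-\frac mn>\gamma .
\]
Hence $O=1$.

If $B_J(D)=0$, then $Y_0(D)\le m-w<Y_1(D)$, so $G$ has type $0$. By (a), $R(G)=a+o(\gamma)$. The gap is $o(\gamma)$, and hence $O=0$.

This proves (i) and shows that $\Pr[O\ne B_J(D)]\to0$. Part (ii) follows from~\eqref{eq:r1} and Lemma~\ref{lem:diag}. \qed

\subsection*{Proof of Theorem~\ref{thm:capacity}}

Keep the preceding notation. By~\eqref{eq:kl}, $\kappa_n=\Theta(\gamma^2)$. For any batch, apply~\eqref{eq:change} with $P=\Bin(n,m/n-\delta)$, $Q=\Bin(n,p_i)$ and $S=\{0,\dots,m\}$. Chebyshev's inequality gives $P(S)\ge1-r^{-2}$, so
\[
\log\frac1{F_i(m)}\le(1+o(1))\Big(n\kl\big(\tfrac mn-\delta\,\big\|\,p_i\big)+1\Big).
\]
The integral in~\eqref{eq:kl} is bounded, bounded away from zero and uniformly continuous when $u$ and $u+x$ range over a compact subinterval of $(0,1)$. For $i=0$, the two arguments of $\kl$ differ by $2\delta$, so the divergence is $O(\delta^2)=o(\kappa_n)$. For $i=1$, they are $a+o(\gamma)$ and $a+\gamma+o(\gamma)$, so the divergence is $(1+o(1))\kappa_n$.

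Let $\G_n^i$ be the union of the lists of type $i$. There are at most $r^2N+1$ batches. By~\eqref{eq:params}, both $\log(r^2N+1)$ and $\log(r+1)$ are $o(n\kappa_n)$. Hence~\eqref{eq:M} gives
\[
\log|\G_n^0|=o(n\kappa_n),\qquad\log|\G_n^1|\le(1+o(1))\,n\kappa_n ,
\]
which proves the bound on $|\G_n|$.

By (a), the risks in $\G_n^0$ are below $a+\gamma/2$ and those in $\G_n^1$ are above it, so the two sets are disjoint. Step~4 shows that $\Pr[G\in\G_n^1]=q+o(1)$ for every ERM. Describing $G$ by its type and then by its position within that type gives
\[
I(G;D)\le H(G)\le1+\log|\G_n^0|+\Pr[G\in\G_n^1]\log|\G_n^1|\le(q+o(1))\,n\kappa_n .
\]
This is the capacity bound. \qed

\end{document}
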